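\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{Exact Trajectory Stitching and Minimax Value Function Learning by Agents Confined to Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much data a network needs to evaluate a policy when each agent follows that policy only inside its own region. We show that trajectory fragments recorded independently by different agents can be joined into trajectories with exactly the law of the target policy, apart from a detectable failure event. The join is made where two fragments cross, after the loops of one have been erased. Joining at the first crossing in time is biased. The resulting decentralized algorithm learns the best linear approximation of the value function to accuracy $\varepsilon$ from $\widetilde O((\bar M/K+J/h)/\varepsilon^2)$ fragments per agent. Here $K$ is the number of agents, $\bar M$ is the largest leverage of the features, $J$ bounds the expected number of changes of region, and $h$ is the probability that a fragment crosses an incoming loop-erased path. The bound does not involve the number of states, needs no realizability or smoothness, and is minimax optimal up to logarithms. Crossings are also necessary: without a chain of them, no estimator succeeds on all two-fold covers of the environment. On a $d$-dimensional grid with regions of side $L$, polylogarithmically many fragments suffice for $d\le4$. For $d\ge5$ the cost on such covers lies between $L^{(d-4)(1-1/K)}$ and $L^{d-4}$, up to logarithms.
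\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{natural} way to explore a large environment is to divide it among several agents. Cassano, Yuan and Sayed \cite{cassano} proposed this for policy evaluation. In their first experiment, nine agents share a grid. Each follows the target policy inside its region and is turned back at the edge. The network would like to find $\theta^\star$, the best linear approximation of the value function.

The algorithm of \cite{cassano} converges linearly, but to the minimizer of a surrogate cost built from windows of $H$ steps. Its authors observe that a finite window leaves a bias. For confined agents a longer window does not remove it, because importance weights cannot account for paths that an agent never takes. The value of a state depends on trajectories that pass through many regions, and no agent has recorded such a trajectory.

One could join two records at the state where a trajectory leaves its region. This requires the neighbor to have visited that very state, so the cost grows with the size of the state space. The question studied here is whether confined agents can recover $\theta^\star$ without paying that price, and what they must pay instead.

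\subsection{Related Work}
Decentralized evaluation under several behavior policies was studied in \cite{macua,cassano}, where the limit is a projected Bellman fixed point. Off-policy, such a fixed point can be far from the best approximation \cite{ajs}. In the tabular case it is enough that the agents cover the state-action space collectively \cite{woo}, but the sample size grows with the inverse of the smallest pooled visitation probability.

Off-policy guarantees that avoid both the number of states and long products of importance weights usually place the burden on a function class. Examples are realizability together with a strong coverage condition \cite{xie,ahkj}, and a class that approximates the occupancy ratio \cite{vdl}. Realizability and ordinary concentrability are not enough \cite{foster,jia}. We assume nothing about how well the features approximate the value function.

The closest work concerns the synthesis of trajectories from logged pieces. The method of \cite{fonteneau} joins transitions at nearby states and needs Lipschitz dynamics. The replay method of \cite{mandel} stops when it has no unused transition at the current state. Trajectory stratification \cite{dinner} needs a simulator that can be restarted at the entry points of a region. Cheikhi and Russo \cite{cheikhi} relate the advantage of temporal difference learning to the crossing of trajectories, in a limit where every state is visited many times. Our results hold when almost every state is never visited.

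Our main tool is the exchange of path tails that Fomin \cite{fomin} used to prove a determinant identity for loop-erased walks. It is related to Wilson's algorithm \cite{wilson}. The exchange is his. We adapt it to the parts of paths that confined agents observe, iterate it into a sampler, and analyze the resulting estimator. The role of dimension four in intersections of random walks is classical \cite{lawler}.

\subsection{Contribution}
The first contribution is a procedure that turns confined data into exact on-policy trajectories (Theorem \ref{th:exact}). It uses no importance weights, no metric on the states and no reversibility.

The second is a decentralized estimator of $\theta^\star$ itself, with a matching lower bound (Theorems \ref{th:upper} and \ref{th:lower}). The role that the visitation probability of a \emph{state} plays in tabular bounds is taken by the probability of meeting a \emph{path}, which can be larger by an unbounded factor. We know of no earlier guarantee of this kind.

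The third is a converse that applies to a given environment rather than to a worst case (Theorem \ref{th:cover}). On grids, the two sides show that the number of fragments needed changes from polylogarithmic to polynomial after dimension four (Theorem \ref{th:grid}).

\subsection{Notation and Paper Outline}
We write $\|u\|_D^2=u^TDu$, and $\succeq$ for the semidefinite order. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, except in Section \ref{sec:grid} and Appendix \ref{app:grid}, where the constants may depend on $d$ and $K$.

Section \ref{sec:setting} describes the model. Section \ref{sec:alg} derives and analyzes the algorithm. Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:grid} treats grids.

\section{Problem Setting}\label{sec:setting}

\subsection{Markov Decision Processes and the Value Function}
Consider a finite Markov decision process with states $\mathcal S$, rewards $r(s,a,s')\in[-1,1]$ and discount $\gamma\in[0,1)$. The target policy $\pi$ induces a transition matrix $P$. We use the normalized value function
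\begin{equation}
v(s)=(1-\gamma)\,\Ex_\pi\Big[\sum_{t\ge0}\gamma^t\bm r_t\,\Big|\,\bm s_0=s\Big]\in[-1,1].
\end{equation}
It is convenient to express discounting by termination. At each step, independently with probability $1-\gamma$, the path ends in a terminal symbol that records the reward of that step. Otherwise it moves according to $P$. A path of this chain is called a \emph{target trajectory}. Its expected terminal reward from $s$ is $v(s)$.

\subsection{Data and Cost Function}
There are $K\ge2$ agents. Agent $k$ has a region $\mathcal R_k\subseteq\mathcal S$ on which its behavior policy equals $\pi$. The regions cover $\mathcal S$ and may overlap. Terminal symbols lie outside every region.

A \emph{fragment} of agent $k$ is a target trajectory started from a law $\nu_k$ on $\mathcal R_k$ and stopped at its first element outside $\mathcal R_k$. That element is included.

\begin{assumption}\label{as:data}
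Each agent holds an even number $N$ of fragments, and all fragments are independent. The regions are known. The algorithm is not given $P$, $r$ or the laws $\nu_k$.
\end{assumption}

\begin{remark}
The termination coins can be tossed after the data are collected. An agent with one long trajectory of an ergodic behavior chain can cut fragments from it, leaving gaps between them. Assumption \ref{as:data} then holds up to a total variation error that decays geometrically in the gap.
\end{remark}

Each state has a feature vector $x_s\in\mathbb R^M$, and $X$ is the matrix with rows $x_s^T$. Let $D=K^{-1}\sum_k\mathrm{diag}(\nu_k)$.

\begin{assumption}
The matrix $C=X^TDX$ is positive definite.
\end{assumption}

The goal of the network is
\begin{equation}
\theta^\star=\arg\min_\theta\|X\theta-v\|_D^2=C^{-1}X^TDv.
\end{equation}
The error of an estimate is $\|\widehat\theta-\theta^\star\|_C=\|X\widehat\theta-X\theta^\star\|_D$. We let $\bar M$ be an upper bound on $x_s^TC^{-1}x_s$ over the support of $D$. The mean of this quantity is $M$, so $\bar M\ge M$.

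\subsection{Hand-overs and Meeting Probabilities}
Assign to every state an \emph{owner} $o(s)$ with $s\in\mathcal R_{o(s)}$. A target trajectory started by agent $j$ in $\mathcal R_j$ splits into \emph{legs}. Leg $0$ runs until the trajectory leaves $\mathcal R_j$. If it ends at a state $z\in\mathcal S$, there is a \emph{hand-over} to $k=o(z)$. Leg $1$ then runs from $z$ until the trajectory leaves $\mathcal R_k$, and so on.

Let $\bm U$ be the number of hand-overs, and let $J\ge1$ bound $\Ex\bm U$ for every initial agent and state. Markov's inequality and the strong Markov property give
\begin{equation}\label{eq:tail}
\Pb(\bm U\ge\ell\lceil2J\rceil)\le2^{-\ell},\qquad \ell=1,2,\dots
\end{equation}

For $j\ne k$ define the overlap and the arrival set
\begin{equation}
\mathcal O_{jk}=\mathcal R_j\cap\mathcal R_k,\quad
\mathcal F_{jk}=\{s\in\mathcal S\setminus\mathcal R_j:o(s)=k\}.
\end{equation}
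These are disjoint subsets of $\mathcal R_k$. Suppose a path visits $\mathcal F_{jk}$. Its \emph{approach} is the longest subpath that ends at the first such visit and has all its other states in $\mathcal O_{jk}$. An approach may be a single state. A path that never visits $\mathcal F_{jk}$ has an empty approach.

The \emph{loop erasure} $\zeta=(\zeta_0,\zeta_1,\dots)$ of a finite path $(z_0,z_1,\dots)$ is given by
\begin{equation}\label{eq:le}
\sigma_0=0,\quad \zeta_m=z_{\sigma_m},\quad
\sigma_{m+1}=1+\max\{t:z_t=\zeta_m\},
\end{equation}
continued until the path is exhausted. From time $\sigma_m$ on, the path avoids $\zeta_0,\dots,\zeta_{m-1}$.

Consider hand-over number $t\ge1$, from $j$ to $k$. Let $\zeta$ be the loop erasure of the approach of leg $t-1$. The \emph{meeting probability} $\bm h_t$ is the probability, given $\zeta$, that the approach of an independent fragment of agent $k$ contains a state of $\zeta$.

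\begin{remark}
One may always take $J=1/(1-\gamma)$. Also $\bm h_t\ge\min_s\nu_{o(s)}(s)$, because a fragment that starts at the last state of $\zeta$ meets it. These are the quantities that appear in tabular bounds. With overlapping regions, both estimates can be very loose.
\end{remark}

\section{Distributed Policy Evaluation}\label{sec:alg}

\subsection{Distributed Setting}
The agents communicate over a connected undirected graph, in which $j$ and $k$ are neighbors whenever a hand-over between them is possible. Each agent divides its data into $N/2$ \emph{seeds} and $N/2$ \emph{reserve} fragments. Every seed will be extended to a full trajectory with the help of the reserves. We call this extension a \emph{replay}. It has a block size $n$ and a cap $T$ on the number of hand-overs, with $1\le nT\le N/2$.

\subsection{Algorithm Derivation}
Suppose a leg of agent $j$ has reached $\mathcal F_{jk}$. Agent $k$ has probably never seen its last state, but may hold a fragment that crosses the leg earlier. The obvious rule is to follow the leg until it first touches such a fragment and then switch. This rule is biased.

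For an example, ignore termination and let $\mathcal O_{jk}=\{a,b\}$ and $\mathcal F_{jk}=\{e,f\}$. From $a$ the chain moves to $b$ or $e$, and from $b$ to $a$ or $f$, with equal probabilities. A leg from $a$ ends at $e$ with probability $2/3$. Let agent $k$ hold three fragments, started at $b$, $e$ and $f$. With probability $1/2$ the first one visits $a$, and the switch is made there. Otherwise it is $(b,f)$, and the first step of the leg decides the outcome. The joined path therefore reaches $e$ with probability
\[
\tfrac12\cdot\tfrac23+\tfrac12\cdot\tfrac12=\tfrac7{12}.
\]

The reason is that a fragment first met at $b$ is known to avoid $a$, whereas the discarded part of the leg was free to return to $a$. Searching along the loop erasure puts the discarded part under the same restriction as its replacement. This leads to Algorithm 1.

\begin{algorithm}[!t]
\small\textbf{Algorithm 1: Replay of one seed}\\
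\textbf{Initialize}: The seed is leg $0$. Every agent orders its reserve uniformly at random and cuts it into blocks of $n$ fragments.\\
\textbf{For} $t=1,2,\dots$, with $Z$ denoting leg $t-1$, held by agent $j$:
\begin{enumerate}
\item If $Z$ ends in a terminal symbol, return the path. Otherwise it ends in some $\mathcal F_{jk}$. If $t>T$, fail.
\item Agent $j$ sends to agent $k$ the loop erasure $\zeta$ of the approach of $Z$.
\item Agent $k$ takes its $t$-th block $Y^1,\dots,Y^n$. It finds the smallest $m$ such that $\zeta_m$ lies on the approach of some $Y^i$, and then the smallest such $i$. If there is none, fail.
\item Cut $Z$ at time $\sigma_m$ of its approach. Continue along $Y^i$ from the first visit of its approach to $\zeta_m$.
\item The joined path up to $\mathcal F_{jk}$ is the new leg $t-1$. The rest of $Y^i$ is leg $t$, held by agent $k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:exact}
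The replay of a seed of agent $k$ that starts at $s$ can be coupled with a target trajectory from $s$ so that the two paths are identical unless the replay fails. The probability of failure is at most
\begin{equation}\label{eq:delta}
\delta_k(s)=\Ex\sum_{t=1}^{\bm U}(1-\bm h_t)^n+\Pb(\bm U>T),
\end{equation}
computed for a target trajectory started by agent $k$ at $s$.
\end{theorem}

\begin{proof}
Consider one hand-over, from any agent $j$ to any agent $k$. Let $\bar Y^i$ be $Y^i$ stopped at its first visit to $\mathcal F_{jk}$, or all of $Y^i$ if there is no such visit. Call $(Z,\bar Y^1,\dots,\bar Y^n)$ a \emph{configuration}. Step 3 depends only on the configuration.

Define a map $\Phi$ as follows. If step 3 finds no meeting, $\Phi$ changes nothing. Otherwise it exchanges the parts of $Z$ and $\bar Y^i$ that follow the two cut points of step 4. The first component of the result is the new leg of step 5.

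\begin{lemma}\label{lem:inv}
$\Phi$ is an involution on the set of configurations. It preserves the initial state of each path and the total number of times each transition is used.
\end{lemma}
\begin{proof}
See Appendix \ref{app:inv}.
\end{proof}

Introduce an idealized replay with no cap and an unlimited supply of independent blocks. When it finds no meeting, it keeps the current leg and draws the next leg afresh from the true chain. The actual replay agrees with it until a failure occurs.

We claim that after iteration $t$, legs $0,\dots,t$ of the idealized replay have the same joint law as those of a target trajectory. Legs after termination are taken to be empty. For $t=0$ this is the definition of a seed.

For the induction step, condition on legs $0,\dots,t-2$, which iteration $t$ does not change. They determine the agent $j$ and the initial state of leg $t-1$. If that leg terminates, nothing is done. So condition also on its ending in $\mathcal F_{jk}$ for a given $k$.

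Block $t$ has not been inspected and is independent of the legs built so far. The conditional probability of a configuration is therefore a constant times the product of its transition probabilities and of the starting probabilities of the fragments. By Lemma \ref{lem:inv}, $\Phi$ preserves this law. Hence the new leg $t-1$ has the same conditional law as the old one.

The index $i$ is a function of the configuration. By the strong Markov property, given the configuration and the earlier legs, the rest of $Y^i$ is distributed as a leg of agent $k$ from the last state of the new leg $t-1$. The same holds for a fresh draw. This proves the claim.

Since $\bm U$ is finite almost surely, the idealized replay ends and is a target trajectory. By the claim for $t-1$, hand-over $t$ occurs and finds no meeting with probability $\Ex[\mathbb I(\bm U\ge t)(1-\bm h_t)^n]$. Summing over $t$ and adding the probability of exceeding the cap gives \eqref{eq:delta}.
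\end{proof}

The theorem concerns the whole path. It therefore applies to any statistic of on-policy trajectories, and not only to the value function.

\begin{remark}
Regions need not be spatial. Attach to the state a clock in $\mathbb Z/3\mathbb Z$ that advances with probability $1/\ell$ at each step. Take $\mathcal R_k=\mathcal S\times\{k-1,k\}$, let agent $k$ own phase $k$, and start its fragments in phase $k-1$. Fragments are then on-policy windows of mean length at most $2\ell$, and Theorem \ref{th:exact} chains them into trajectories of any length.
\end{remark}

Algorithm 2 regresses the terminal rewards of the replays on the features. Its last step minimizes a sum of convex quadratics, which is strongly convex when $\sum_k\widehat C_k$ is positive definite. In that case EXTRA \cite{extra}, for example, converges linearly at every agent. All messages pass between neighbors.

\begin{algorithm}[!t]
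\small\textbf{Algorithm 2: Stitched policy evaluation}
\begin{enumerate}
\item Agent $k$ sets $\widehat b_k=0$ and $\widehat C_k=\sum x_sx_s^T$, summed over the initial states of its seeds.
\item Every seed is replayed, with the same reserves but independent orderings. The vector $x_s$ of its initial state travels with the replay.
\item Let $g$ be the terminal reward, or $0$ if the replay fails. The agent $k$ at which the replay stops adds $g\,x_s$ to $\widehat b_k$.
\item The network computes the minimizer $\widehat\theta$ of $\sum_k\big(\tfrac12\theta^T\widehat C_k\theta-\widehat b_k^T\theta\big)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $\delta=K^{-1}\sum_{k,s}\nu_k(s)\delta_k(s)$. There is an event $\mathcal E$ of probability at least $1-Me^{-KN/(16\bar M)}$ on which $\widehat\theta$ is well defined, and
\begin{equation}\label{eq:upper}
\Ex\big[\|\widehat\theta-\theta^\star\|_C^2\,\mathbb I(\mathcal E)\big]
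\le\frac{32\bar M}{KN}+\frac{16\,nT}{N}+4\delta.
\end{equation}
\end{theorem}

\begin{proof}
Put $\widehat C=\frac2{KN}\sum_k\widehat C_k$ and $\mathcal E=\{\widehat C\succeq C/2\}$. We use the matrix Chernoff bound \cite{tropp}: a sum of independent positive semidefinite $M\times M$ matrices, with norms at most $R$ and total mean $I$, has an eigenvalue below $1/2$ with probability at most $Me^{-1/(8R)}$. Applying it to $C^{-1/2}\widehat CC^{-1/2}$ with $R=2\bar M/(KN)$ gives the probability of $\mathcal E$.

On $\mathcal E$ we have $\|\widehat\theta-\theta^\star\|_C\le2\|\bm e\|_{C^{-1}}$, where
\begin{equation}\label{eq:e}
\bm e=\frac2{KN}\sum_{\text{seeds}}x_s\,(g-x_s^T\theta^\star).
\end{equation}
Let $\mathcal Y$ denote all the reserves. Let $\widetilde v_k(s)$ be the conditional mean of $g$ given $\mathcal Y$, for a seed of agent $k$ that starts at $s$. The next lemma controls the effect of reusing the reserves.

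\begin{lemma}\label{lem:reuse}
$\Ex(\widetilde v_k(s)-v(s))^2\le4nT/N+\delta_k(s)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reuse}.
\end{proof}

Given $\mathcal Y$, the terms of \eqref{eq:e} are independent. Since $|g|\le1$ and $\|X\theta^\star\|_D\le\|v\|_D\le1$, the mean of $(g-x_s^T\theta^\star)^2$, averaged over the agents, is at most $4$. Thus
\begin{equation}\label{eq:var}
\Ex\big\|\bm e-\Ex[\bm e|\mathcal Y]\big\|_{C^{-1}}^2\le8\bar M/(KN).
\end{equation}
Next, $X^TD(v-X\theta^\star)=0$ gives
\[
\Ex[\bm e|\mathcal Y]=\frac1K\sum_{k,s}\nu_k(s)\,x_s\big(\widetilde v_k(s)-v(s)\big).
\]
Take the inner product with any $u$ satisfying $\|u\|_C=1$ and apply the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:mean}
\big\|\Ex[\bm e|\mathcal Y]\big\|_{C^{-1}}^2\le\frac1K\sum_{k,s}\nu_k(s)\big(\widetilde v_k(s)-v(s)\big)^2.
\end{equation}
By Lemma \ref{lem:reuse}, the expectation of \eqref{eq:mean} is at most $4nT/N+\delta$. Adding \eqref{eq:var} and multiplying by $4$ proves \eqref{eq:upper}.
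\end{proof}

\begin{corollary}\label{cor}
Let $0<\varepsilon\le1/2$ and $0<h\le1$. Suppose the expected number of hand-overs with $\bm h_t<h$ is at most $\varepsilon^2/400$, for a trajectory started from $\nu_k$ by a uniformly chosen agent $k$. Choose
\[
n=\Big\lceil\frac1h\ln\frac{400J}{\varepsilon^2}\Big\rceil,\qquad
T=\lceil2J\rceil\Big\lceil\log_2\frac{400}{\varepsilon^2}\Big\rceil.
\]
Then $\|\widehat\theta-\theta^\star\|_C\le\varepsilon$ with probability at least $3/4$, once
\begin{equation}\label{eq:N}
N\ge c_0\Big[\frac{\bar M}{K}\Big(\frac1{\varepsilon^2}+\ln 2M\Big)+\frac{J}{h\varepsilon^2}\ln^2\frac J\varepsilon\Big],
\end{equation}
where $c_0$ is an absolute constant.
\end{corollary}
\begin{proof}
By \eqref{eq:tail} and \eqref{eq:delta},
\[
\delta\le\varepsilon^2/400+Je^{-nh}+\varepsilon^2/400\le3\varepsilon^2/400.
\]
For large $c_0$ we have $nT\le N/2$, the right side of \eqref{eq:upper} is at most $\varepsilon^2/8$, and $\Pb(\mathcal E)\ge7/8$. Markov's inequality finishes the proof.
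\end{proof}

The number of states and the lengths of the fragments do not appear in \eqref{eq:N}. Moreover, the cost of stitching is added to the cost of regression, and is not multiplied by the number of features.

\section{Limits of Collective Exploration}\label{sec:lower}
In this section the estimator is arbitrary. It is centralized and sees all states, actions and rewards along all fragments.

\subsection{The Minimax Sample Size}
\begin{theorem}\label{th:lower}
Let $K\ge2$ and $\bar M\ge1$ be integers, let $J\ge2$ and $0<h\le1$, and let $\varepsilon$ be below an absolute constant. Suppose an estimator has error at most $\varepsilon$ with probability at least $3/4$ on every instance that obeys the bounds $\bar M$ and $J$ and has $\bm h_t\ge h$ at every hand-over. Then
\begin{equation}
N\gtrsim\Big(\frac{\bar M}{K}+\frac Jh\Big)\frac1{\varepsilon^2}.
\end{equation}
\end{theorem}
\begin{proof}
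See Appendix \ref{app:lower}.
\end{proof}

Hence \eqref{eq:N} is optimal in all five parameters, up to logarithms. The term $J/h$ already arises with three states. In this worst-case sense, an arbitrarily large overlap costs no more than a single gate state that is sampled with probability $h$.

\subsection{Crossings Are Necessary}
We now start from a given instance. Suppose its features vanish outside a set $\mathcal S_x$, and its rewards $r(s,\cdot,\cdot)$ vanish for $s$ outside a disjoint set $\mathcal S_r$. Both sets are nonempty.

Let $\xi:\mathcal S\to\{\pm1\}$ equal $1$ on $\mathcal S_x$ and a constant $\chi\in\{\pm1\}$ on $\mathcal S_r$. The \emph{two-fold cover} defined by $\xi$ has states $(s,y)$ with $y=\pm1$. A transition from $s$ to $s'$ multiplies $y$ by $\xi(s)\xi(s')$. The feature vector is $y\,x_s$ and the reward is $y\,r(s,a,s')$. Policies, regions and owners ignore $y$, and fragments start with an independent uniform sign.

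The product $y\,\xi(s)$ is conserved along paths. A cover is thus two copies of the original dynamics, with labels that hide which copy a state belongs to. It has the same $\bar M$ and $J$, and its meeting probabilities are halved.

\begin{theorem}\label{th:cover}
Let $p_N$ be the probability, in the original instance, that the recorded transitions connect $\mathcal S_x$ to $\mathcal S_r$ as an undirected graph. For every estimator there is a two-fold cover on which its error is at least $\|\theta^\star\|_C$ with probability at least $(1-p_N)/2$.

Suppose further that every such connection needs at least $q\ge2$ fragments. Call a path \emph{thin} if a fragment of each agent shares a state with it with probability at most $\bar h$. If each fragment is thin with probability at least $1-\eta$, then
\begin{equation}\label{eq:perc}
p_N\le(KN)^q\,\bar h^{q-1}+KN\eta.
\end{equation}
\end{theorem}
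\begin{proof}
The argument is of the information-percolation type \cite{abbe}. In the cover, the value of $(s,y)$ is $y\,\xi(s)\chi\,v(s)$. The best parameter is therefore $\chi\theta^\star$.

Draw $\xi$ uniformly from the admissible sign functions. The data are determined by the fragments of the original instance, the initial signs, and the products $\xi(s)\xi(s')$ over recorded transitions. Fix the first two, and suppose that $\mathcal S_x$ and $\mathcal S_r$ are not connected. Negating $\xi$ on $\mathcal S_r$ and on all states connected to it is a bijection of the admissible functions. It changes $\chi$ and leaves the data unchanged. Hence $\chi$ is uniform given the data. Any estimate is at distance at least $\|\theta^\star\|_C$ from one of $\pm\theta^\star$, which proves the first claim.

If there is a connection, a shortest one contains $q$ distinct fragments, each sharing a state with the previous one. Fix a sequence of $q$ distinct fragments and reveal them in order. They are all thin and linked in this way with probability at most $\bar h^{q-1}$. A union bound gives \eqref{eq:perc}.
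\end{proof}

When $\eta$ is negligible, the network needs of order $\bar h^{-(1-1/q)}$ fragments. If $\bar h$ and $h$ are comparable and the rewards are many regions away, this approaches the dependence on $h$ in \eqref{eq:N}. The two probabilities need not be comparable in general. The next section treats a case in which they agree up to logarithms.

\section{Grid Environments}\label{sec:grid}
Fix $d\ge2$ and $K\ge2$, and let $L$ be a multiple of $8$. Take
\[
\mathcal S=\{1,\dots,KL\}\times(\mathbb Z/L\mathbb Z)^{d-1}.
\]
The target policy chooses one of the $2d$ directions uniformly, and a move beyond either end leaves the state unchanged. Thus $P$ is symmetric. We take $1-\gamma=(KL)^{-2}$, so that trajectories can traverse the grid.

Write $s_1$ for the first coordinate of $s$. Agent $k$ owns the $L^d$ states with $(k-1)L<s_1\le kL$, and $\nu_k$ is uniform on them. Its region extends $L/4$ further on each side.

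\begin{theorem}\label{th:grid}
Fix $\varepsilon$ and $\bar M$, and let $L\to\infty$. For arbitrary rewards and features, Algorithm 2 has error at most $\varepsilon$ with probability at least $3/4$, on the grid and on its two-fold covers, with
\begin{equation}
N=\begin{cases}O(1),&d=2,\\ O(\ln L),&d=3,\\ O(L^{d-4}\ln^4L),&d\ge4.\end{cases}
\end{equation}
Conversely, let $d\ge5$ and let $\varepsilon$ be below a constant depending on $d$ and $K$. There are rewards and a single feature, with $\bar M=2K$, such that any estimator with this guarantee on all two-fold covers needs
\begin{equation}\label{eq:gridlow}
N\gtrsim\big(L^{d-4}/\ln L\big)^{1-1/K}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound rests on the following estimates.

\begin{lemma}\label{lem:grid}
One may take $J\lesssim1$. For trajectories started from the laws $\nu_k$, every hand-over has $\bm h_t\gtrsim1$ if $d=2$, and $\bm h_t\gtrsim1/\ln L$ if $d=3$. If $d\ge4$, there is $c=c(d,K)>0$ such that for every $\alpha\in(0,1)$,
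\[
\Ex\,\#\big\{t:\bm h_t<c\alpha L^{4-d}/\ln^4L\big\}\lesssim\alpha+1/L.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:grid}.
\end{proof}

Apply Corollary \ref{cor}, with $\alpha$ a small multiple of $\varepsilon^2$. On a cover, replace $h$ by $h/2$.

For the converse, let the feature be the indicator of $\mathcal S_x=\{s_1\le L/2\}$, and let the reward be the indicator of $\mathcal S_r=\{s_1\ge KL-L/2\}$. The first coordinate mixes in $O(L^2)$ steps, and a trajectory survives that long with probability $\gtrsim1$. Hence $v\gtrsim1$ and $\|\theta^\star\|_C\gtrsim1$. Only agent $k$ visits the hyperplane $s_1=kL-L/2$, so we may take $q=K$.

By symmetry of $P$, a fragment visits a given state $z$ with probability at most
\begin{equation}\label{eq:visit}
L^{-d}\sum_{s}\sum_{t\ge0}\gamma^tP^t(s,z)=K^2L^{2-d}.
\end{equation}
A fragment has more than $\lceil2d(KL)^2\ln L\rceil$ states with probability at most $\eta=L^{-2d}$. Otherwise it is thin, with $\bar h$ a constant multiple of $L^{4-d}\ln L$. If \eqref{eq:gridlow} fails with a small enough constant, \eqref{eq:perc} gives $p_N<1/2$. By Theorem \ref{th:cover}, the estimator then errs with probability more than $1/4$ on some cover.
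\end{proof}

A fragment has $O(L^2)$ steps on average. In three dimensions, an agent responsible for $L^3$ states therefore uses $O(L^2\ln L)$ transitions. By \eqref{eq:visit}, any given state appears in the data with probability $O(\ln L/L)$, so a join at the exit state would almost never be available. For $d\ge4$ the number of transitions is $O(L^{d-2}\ln^4L)$, which is smaller even than the number of boundary states.

We have not closed the gap between the exponents $d-4$ and $(d-4)(1-1/K)$ for fixed $K$, nor determined the logarithmic factors.

\appendices
\section{Proof of Lemma \ref{lem:inv}}\label{app:inv}
Suppose step 3 finds $m$ and $i$. Call the two exchanged parts \emph{tails}, and let $Z'$ and $Y'$ be the paths obtained from $Z$ and $\bar Y^i$.

Both tails start at $\zeta_m$, end in $\mathcal F_{jk}$, and have all other states in $\mathcal O_{jk}$. Since $\mathcal O_{jk}$ lies in both regions and misses $\mathcal F_{jk}$, the path $Z'$ is a leg of agent $j$ ending in $\mathcal F_{jk}$. Likewise $Y'$ is a fragment of agent $k$ stopped at its first visit to $\mathcal F_{jk}$. Their approaches begin at the same times as before. The initial states and the combined transition counts are unchanged.

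Both tails also avoid $\zeta_0,\dots,\zeta_{m-1}$. For the tail of $Z$ this follows from \eqref{eq:le}. For the tail of $\bar Y^i$ it follows from the minimality of $m$. This has two consequences.

First, the last visits to $\zeta_0,\dots,\zeta_{m-1}$ occur at the same times in the approaches of $Z$ and $Z'$. The new loop erasure therefore begins with $\zeta_0,\dots,\zeta_m$, with the same times $\sigma_0,\dots,\sigma_m$.

Second, the approach of $Y'$ avoids $\zeta_0,\dots,\zeta_{m-1}$ and first visits $\zeta_m$ at the same time as before.

The other fragments are unchanged. So step 3, applied to the new configuration, selects the same $m$ and $i$, and step 4 selects the same cut points. Applying $\Phi$ again restores the original tails.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:reuse}}\label{app:reuse}
We use Hoeffding's blocking argument \cite{hoeffding}. A replay reads only the first $nT$ fragments in each agent's ordering. Let $f$ be the mean of $g$ over the seed, viewed as a function of these $K$ lists. Then $|f|\le1$, and $\widetilde v_k(s)$ is the average of $f$ over all choices of the $K$ orderings.

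Put $B=\lfloor N/(2nT)\rfloor\ge N/(4nT)$. Take $B$ consecutive groups of $nT$ fragments from each ordering. For $b=1,\dots,B$, evaluate $f$ on the $b$-th groups of all agents, and let $F$ be the mean of these $B$ values. The average of $F$ over orderings is again $\widetilde v_k(s)$.

For fixed orderings the $B$ values are independent and identically distributed, so $F$ has variance at most $1/B$. By Jensen's inequality, $\widetilde v_k(s)$ has variance at most $1/B\le4nT/N$.

In the coupling of Theorem \ref{th:exact}, $g$ is the true terminal reward on success and is $0$ on failure. Hence $|\Ex\widetilde v_k(s)-v(s)|\le\min\{1,\delta_k(s)\}$, and the squared bias is at most $\delta_k(s)$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
It suffices to prove the two terms separately.

For the first, take $\gamma=0$ and $\bar M$ states with indicator features. Let every region be the whole space and every $\nu_k$ be uniform. There are no hand-overs. Each fragment reveals one reward in $\{\pm1\}$, which can be produced by a transition to one of two auxiliary states with zero features. The task is to estimate $\bar M$ means to average squared error $\varepsilon^2$ from $KN$ uniformly allocated observations. By the standard hypercube argument \cite[Ch.~2]{tsybakov}, this needs $KN\gtrsim\bar M/\varepsilon^2$.

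For the second, we adapt the example of \cite{azar}. There are three states $a,b,c$, with rewards $1,1,0$, and $\gamma=1-1/J\ge1/2$. The chain moves from $a$ to $b$. From $b$ it moves to $c$ with probability $u=(1-\gamma^2)\tau$, where $\tau\in[1/2,1]$, and to $a$ otherwise. State $c$ is absorbing.

Agents $1,\dots,K-1$ have region $\{a\}$, and agent $1$ owns $a$. Agent $K$ has region $\{b,c\}$ and $\nu_K(b)=h$. The only feature is the constant $1$. Then $\Ex\bm U\le\gamma/(1-\gamma)\le J$, and each meeting probability is $h$ or $1$.

The Bellman equations give $v(a)=1/(1+\gamma^2\tau)$, whose derivative in $\tau$ is at most $-1/16$. The value $v(b)$ is also decreasing in $\tau$, and
\[
\theta^\star=\frac{K-1}{K}\,v(a)+\frac hK\,v(b).
\]
For $\varepsilon\le1/192$, the choices $\tau_0=1/2$ and $\tau_1=1/2+96\varepsilon$ thus give parameters at least $3\varepsilon$ apart.

Only fragments of agent $K$ that start at $b$ depend on $\tau$, each through one transition. Since $(1-\gamma^2)/2\le u\le3/4$ and $1-\gamma^2\le2/J$, the Kullback--Leibler divergence between the two data laws is at most
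\[
Nh\,\frac{(u_0-u_1)^2}{u_1(1-u_1)}\le\frac{16Nh(96\varepsilon)^2}{J}.
\]
Success with probability $3/4$ on both instances forces a total variation distance of at least $1/2$. By Pinsker's inequality the divergence is then at least $1/2$. Hence $N\gtrsim J/(h\varepsilon^2)$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:grid}}\label{app:grid}
After a hand-over, a leg starts among the states owned by its agent. It must move at least $L/4$ in the first coordinate to leave the region, so it terminates first with probability $\gtrsim1$. This gives $J\lesssim1$.

Let $G=\sum_t\gamma^tP^t$, and let $|x-y|$ be the graph distance. The chain is a folded simple random walk on $\mathbb Z^d$. The Gaussian bound for that walk \cite{lawlerlimic} gives
\[
P^t(x,y)\lesssim(t^{-d/2}+L^{-d})\,e^{-c|x-y|^2/t},\qquad t\ge1.
\]
Summing over $t$ yields
\begin{equation}\label{eq:green}
G(x,y)\lesssim\begin{cases}\ln\dfrac{4KL}{1+|x-y|},&d=2,\\[2mm](1+|x-y|)^{2-d},&d\ge3.\end{cases}
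\end{equation}

\emph{Meeting a set.} By symmetry, consider a hand-over from $j$ to $k=j+1$. The overlap is $\mathcal O=\{jL-L/4<s_1\le jL+L/4\}$. Call $\{jL<s_1\le jL+L/8\}$ the \emph{band}.

The first coordinate is a lazy one-dimensional walk. Start it in the band, and stop it on termination or on leaving $\mathcal O$. By the invariance principle, it spends expected time $\gtrsim L^2$ in $\{s_1>jL\}$, and it stops in $\mathcal F_{jk}$ with probability $\gtrsim1$.

Now follow a fragment of agent $k$ for as long as it has stayed in $\mathcal O$. By the first of these facts and the symmetry of $P$, it makes $\gtrsim L^{2-d}$ expected visits to each state of the band. For a subset $\mathcal B$ of the band, the expected number of visits to $\mathcal B$ is at most the probability of hitting $\mathcal B$ times $\max_{x\in\mathcal B}\sum_{y\in\mathcal B}G(x,y)$. After a hit, the fragment leaves $\mathcal O$ through $\mathcal F_{jk}$ with probability $\gtrsim1$, and then the hit lies on its approach. So if $\mathcal B$ is nonempty and contained in $\zeta$,
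\begin{equation}\label{eq:cap}
\bm h_t\gtrsim\frac{L^{2-d}\,|\mathcal B|}{\max_{x\in\mathcal B}\sum_{y\in\mathcal B}G(x,y)}.
\end{equation}

The leg, and hence its approach, begins in $\{s_1\le jL\}$. Let $\zeta_a$ be the last point of $\zeta$ in that set. Let $\zeta_b$ be the first later point with $s_1>jL+L/8$. The set $\mathcal B_0=\{\zeta_{a+1},\dots,\zeta_{b-1}\}$ lies in the band and meets each of its $L/8$ hyperplanes.

\emph{Dimensions two and three.} Let $\mathcal B$ contain one point of $\mathcal B_0$ from each hyperplane. By \eqref{eq:green}, the denominator of \eqref{eq:cap} is $\lesssim L$ for $d=2$ and $\lesssim\ln L$ for $d=3$. This gives both claims.

\emph{Dimension at least four.} Take $\mathcal B=\mathcal B_0$. By \eqref{eq:green} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bubble}
\sum_yG(x,y)G(z,y)\lesssim\ln L\qquad\text{for all }x,z.
\end{equation}
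We bound three exceptional events for one leg, uniformly over its initial state.

First, fix $x$ and sum $G(x,\cdot)$ along the leg. The terms are bounded, and by \eqref{eq:bubble} the expected remaining sum from any state is $\lesssim\ln L$. As in \eqref{eq:tail}, the sum exceeds $c_1\ell\ln L$ with probability at most $2^{-\ell}$, for a suitable constant $c_1$. Take $\ell$ of order $\ln L$ and a union bound over $x$. Outside an event of probability $\lesssim1/L$, the denominator of \eqref{eq:cap} is $\lesssim\ln^2L$.

Second, put $t_0=c_2L^2/\ln L$ with $c_2$ small. By the maximal form of Azuma's inequality, the walk moves $L/8$ in the first coordinate within $t_0$ steps of a given visit to the band with probability $\lesssim L^{-3}$. The leg has expected length $\lesssim L^2$. So outside an event of probability $\lesssim1/L$, we have $\sigma_b-\sigma_{a+1}\ge t_0$.

Third, we bound the time spent in erased loops by \eqref{eq:bubble}, a device used in \cite{hutchcroft}. Condition on the leg up to the start of its approach, and on $\zeta$. The approach is obtained by inserting, at each $\zeta_m\in\mathcal O$, a closed path in $\mathcal O\setminus\{\zeta_0,\dots,\zeta_{m-1}\}$. Its probability factorizes, so each closed path has probability proportional to the product of its transition probabilities.

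Let $Q$ be the restriction of $\gamma P$ to that set, and let $G_m=\sum_tQ^t$. Then $G_m\le G$ entrywise, $G_m(\zeta_m,\zeta_m)\ge1$, and $\sum_t(t+1)Q^t=G_m^2$. Therefore
\[
\Ex[\sigma_{m+1}-\sigma_m\,|\,\zeta]=\frac{G_m^2(\zeta_m,\zeta_m)}{G_m(\zeta_m,\zeta_m)}\lesssim\ln L,
\]
where $G_m^2$ is the matrix square. It follows that $\Ex[\sigma_b-\sigma_{a+1}|\zeta]\lesssim|\mathcal B_0|\ln L$. By Markov's inequality,
\[
\Pb\big(|\mathcal B_0|\le\alpha L^2/\ln^2L,\ \ \sigma_b-\sigma_{a+1}\ge t_0\big)\lesssim\alpha.
\]

Outside the three events, \eqref{eq:cap} gives $\bm h_t\gtrsim\alpha L^{4-d}/\ln^4L$. The expected number of legs is at most $J+1\lesssim1$, and summing over legs completes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{cassano} L. Cassano, K. Yuan, and A. H. Sayed, ``Multi-agent fully decentralized value function learning with linear convergence rates,'' arXiv:1810.07792.
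\bibitem{macua} S. V. Macua, J. Chen, S. Zazo, and A. H. Sayed, ``Distributed policy evaluation under multiple behavior strategies,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{ajs} P. Amortila, N. Jiang, and C. Szepesv\'ari, ``The optimal approximation factors in misspecified off-policy value function estimation,'' arXiv:2307.13332.
\bibitem{woo} J. Woo, G. Joshi, and Y. Chi, ``The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond,'' in \emph{Proc. ICML}, 2023.
\bibitem{xie} T. Xie and N. Jiang, ``Batch value-function approximation with only realizability,'' arXiv:2008.04990.
\bibitem{ahkj} P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang, ``A unifying view of coverage in linear off-policy evaluation,'' arXiv:2601.19030.
\bibitem{vdl} L. van der Laan and N. Kallus, ``Fitted occupancy-ratio evaluation without Bellman completeness,'' arXiv:2607.05375.
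\bibitem{foster} D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, ``Offline reinforcement learning: Fundamental barriers for value function approximation,'' arXiv:2111.10919.
\bibitem{jia} Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei, ``Offline reinforcement learning: Role of state aggregation and trajectory data,'' arXiv:2403.17091.
\bibitem{fonteneau} R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst, ``Batch mode reinforcement learning based on the synthesis of artificial trajectories,'' \emph{Ann. Oper. Res.}, vol. 208, 2013.
\bibitem{mandel} T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popovi\'c, ``Offline evaluation of online reinforcement learning algorithms,'' in \emph{Proc. AAAI}, 2016.
\bibitem{dinner} A. R. Dinner, J. C. Mattingly, J. O. B. Tempkin, B. Van Koten, and J. Weare, ``Trajectory stratification of stochastic dynamics,'' \emph{SIAM Rev.}, vol. 60, 2018.
\bibitem{cheikhi} D. Cheikhi and D. Russo, ``On the statistical benefits of temporal difference learning,'' in \emph{Proc. ICML}, 2023.
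\bibitem{fomin} S. Fomin, ``Loop-erased walks and total positivity,'' \emph{Trans. Amer. Math. Soc.}, vol. 353, 2001.
\bibitem{wilson} D. B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{Proc. STOC}, 1996.
\bibitem{lawler} G. F. Lawler, \emph{Intersections of Random Walks}. Birkh\"auser, 1991.
\bibitem{extra} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{abbe} E. Abbe and E. Boix-Adser\`a, ``An information-percolation bound for spin synchronization on general graphs,'' \emph{Ann. Appl. Probab.}, vol. 30, 2020.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
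\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{azar} M. G. Azar, R. Munos, and H. J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Mach. Learn.}, vol. 91, 2013.
\bibitem{lawlerlimic} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction}. Cambridge Univ. Press, 2010.
\bibitem{hutchcroft} T. Hutchcroft, ``Universality of high-dimensional spanning forests and sandpiles,'' \emph{Probab. Theory Related Fields}, vol. 176, 2020.
\end{thebibliography}
\end{document}
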